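# A short convergence proof for inertial forward-backward methods with subgradient corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Barik and Pattanaik [5] study an inertial forward-backward algorithm with subgradient correction for minimizing the sum of an $L$-smooth convex function and a closed proper convex function on $\mathbb{R}^d$. We give a short proof of their convergence theorems under their hypotheses: a minimizer exists, and the step size $\lambda$ and the correction parameter $\beta\ge0$ satisfy $L\lambda<\frac{2\beta+1}{\beta+1}$. For damping parameter $\alpha\ge3$, the objective gap is $\mathcal{O}(1/t^2)$, and the smallest squared subdifferential norm among the first $t$ iterates is $o(1/t^3)$. For $\alpha>3$, the gap is $o(1/t^2)$ and the iterates converge to a minimizer. All of this follows from one energy inequality, applied once at a minimizer and once at the next iterate. The same proof covers the inexact algorithm, with $\varepsilon$-subdifferentials, under weighted summability conditions on the errors. A further, known argument extends the convergence of the iterates to $\alpha=3$.

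**Keywords.** *Composite convex optimization, Inertial forward-backward algorithm, Subgradient correction, Lyapunov function, Inexactness*

**MSC codes.** *49M37, 65K05, 90C25*

## 1 Introduction

This paper concerns the composite problem

$$\min_{u\in\mathbb{R}^d} f(u):=g(u)+h(u), \tag{1}$$

where $g$ is convex with an $L$-Lipschitz gradient, $h$ is proper, convex and lower semicontinuous (l.s.c.), and a minimizer exists.

Building on Nesterov's acceleration [13], Beck and Teboulle [7] solved Problem (1) with an objective gap of order $\mathcal{O}(1/t^2)$. When the momentum coefficient behaves like $1-\alpha/t$ with $\alpha>3$, Chambolle and Dossal [9] and Attouch et al. [3] proved that the iterates converge, and Attouch and Peypouquet [4] improved the rate to $o(1/t^2)$. Convergence of the iterates for $\alpha=3$ was settled by Jang and Ryu [11] and by Boţ et al. [8]. Salzo [16] extended it to inexact computations.

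Shi et al. [17] explained the fast decay of the gradient norm through high-resolution differential equations such as

$$\ddot X+\frac{\alpha}{t}\dot X+\beta\sqrt{s}\,\nabla^2f(X)\dot X+\Big(1+\frac{\alpha\sqrt s}{t}\Big)\nabla f(X)=0. \tag{2}$$

Attouch et al. [2] studied related systems with Hessian-driven damping. He and Fang [10] carried this damping over to Problem (1) in the form of a subgradient correction.

Barik and Pattanaik [5] discretized (2) and obtained an algorithm, IFBASC, with step size $\lambda=s(1+\beta)$, together with an inexact version, I-IFBASC. Their convergence theorems assume

$$2\beta+1-L\lambda(\beta+1)>0, \tag{3}$$

which allows $\lambda>1/L$ when $\beta>0$. Their proof expands a parametrized family of energies, derives a second-order recursion for the distance to a minimizer, and applies a summation lemma and Opial's lemma. The inexact case is then treated anew, with a modified energy and a discrete Gronwall lemma.

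We know of no other proof for this algorithm. The shortest comparable analysis that we know is [4], which treats $\lambda<1/L$ without a correction term. It derives three separate recursions, for the energy, the velocity and the distance to a minimizer. It also needs a modified energy to handle errors.

**Main Contribution**

(i) We prove Theorems 8, 10, 11 and 13 of [5] from a single inequality (Lemma 3), which holds uniformly in a reference point $y$. Taking $y$ to be a minimizer gives the results for $\alpha\ge3$ (Theorem 4). Taking $y$ to be the next iterate gives the little-$o$ rates for $\alpha>3$, and convergence of the iterates then needs no further estimate (Theorem 5).

(ii) The exact and inexact algorithms are treated together. On the errors $(\vartheta_t,\varepsilon_t)$ we assume only

$$\sum_t t\|\vartheta_t\|<+\infty,\qquad \sum_t t^2\varepsilon_t<+\infty. \tag{4}$$

This is implied by the hypothesis of [5], which is $\|\vartheta_t\|=\mathcal{O}(t^{-q})$ and $\varepsilon_t=\mathcal{O}(t^{-q-1})$ with $q>2$.

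(iii) As a supplement, we show that under (3) and (4) the iterates also converge for $\alpha=3$ (Theorem 6). This case is not covered in [5]. The argument is that of [8, 11].

Several ingredients are borrowed. The three-sequence form in Section 3 and the energy in Section 4 are standard for accelerated methods [1, 7, 18], and estimates with an arbitrary reference point appear in Tseng [18]. That a correction term only changes the step of the auxiliary sequence is known from Kim and Fessler [12]. Wang and Peypouquet [19] use this fact for proximal methods with $\lambda\le1/L$. Their Proposition 1 is the closest precedent we know for Lemma 3 at a minimizer, and it contains the counterpart of (3). The passage from $\mathcal{O}$ to $o$ through the divergence of the harmonic series follows [4]. The simplification offered here is to let the reference point move with the iterates, so that one inequality does all the work.

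## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a proper convex function $\varphi$ and $\varepsilon\ge0$, the $\varepsilon$-subdifferential is

$$\partial_\varepsilon\varphi(u)=\{w:\ \varphi(x)\ge\varphi(u)+\langle w,x-u\rangle-\varepsilon\ \text{ for all }x\in\mathbb{R}^d\}.$$

It is empty outside $\operatorname{dom}\varphi$, and $\partial_0\varphi=\partial\varphi$.

**Assumption 1.**

- (a) $g:\mathbb{R}^d\to\mathbb{R}$ is convex and differentiable, and $\nabla g$ is $L$-Lipschitz.
- (b) $h:\mathbb{R}^d\to\mathbb{R}\cup\{+\infty\}$ is proper, convex and l.s.c.
- (c) $S:=\arg\min f\neq\varnothing$.

We put $F:=f-\min f\ge0$. The descent lemma [14, Theorem 2.1.5] states that $g(u)\le g(\omega)+\langle\nabla g(\omega),u-\omega\rangle+\frac L2\|u-\omega\|^2$. Together with the convexity of $g$, it gives

$$g(u)\le g(x)+\langle\nabla g(\omega),u-x\rangle+\frac L2\|u-\omega\|^2\qquad\text{for all }u,x,\omega. \tag{5}$$

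We also use the deterministic case of a lemma of Robbins and Siegmund [15].

**Lemma 1.** *Let $a_t,b_t,r_t,e_t\ge0$ satisfy $a_{t+1}+b_t\le(1+r_t)a_t+e_t$ for $t\ge t_0$, with $\sum(r_t+e_t)<+\infty$. Then $a_t$ converges and $\sum b_t<+\infty$.*

*Proof.* The products $\Pi_t=\prod_{t_0\le i<t}(1+r_i+e_i)$ increase to a finite limit, and

$$\frac{1+a_{t+1}}{\Pi_{t+1}}+\frac{b_t}{\Pi_{t+1}}\le\frac{1+a_t}{\Pi_t}.$$

Hence $(1+a_t)/\Pi_t$ is nonincreasing and converges, and $\sum b_t/\Pi_{t+1}<+\infty$ by telescoping. □

## 3 Reformulation of the algorithm

The method of [5] is the following.

> **Algorithm 1** (I-IFBASC [5])
>
> **Initialize:** $\alpha\ge3$, $\beta\ge0$, $s>0$, $\lambda=s(1+\beta)$, $u_1=u_2=\omega_1$, $\sigma_2\in\partial h(u_1)$.
>
> **For** $t=2,3,\dots$, with errors $(\vartheta_{t+1},\varepsilon_{t+1})\in\mathbb{R}^d\times\mathbb{R}_+$:
>
> 1. $\omega_t=u_t+\frac{t-1-\alpha}{t-1}(u_t-u_{t-1})+s\big(\beta-\frac{\alpha}{t-1}\big)\big(\sigma_t+\nabla g(\omega_{t-1})\big)$.
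> 2. Find $u_{t+1}$ with $\vartheta_{t+1}\in\partial_{\varepsilon_{t+1}}h(u_{t+1})+\nabla g(\omega_t)+\frac1\lambda(u_{t+1}-\omega_t)$.
> 3. $\sigma_{t+1}=-\nabla g(\omega_t)-\frac1\lambda(u_{t+1}-\omega_t)$.

When all errors vanish, Step 2 reads $u_{t+1}=\operatorname{Prox}_{\lambda h}(\omega_t-\lambda\nabla g(\omega_t))$, and Algorithm 1 is IFBASC. In all cases the iterates lie in $\operatorname{dom}h$, and

$$\sigma_{t+1}+\vartheta_{t+1}\in\partial_{\varepsilon_{t+1}}h(u_{t+1}). \tag{6}$$

For $t\ge2$, define

$$p_{t+1}:=\sigma_{t+1}+\nabla g(\omega_t),\qquad \theta_t:=\frac{\alpha-1}{t-1},\qquad \tau_t:=\frac{s(t+\alpha-\beta-1)}{\alpha-1},\qquad z_t:=u_t+\frac{\omega_t-u_t}{\theta_t}.$$

**Lemma 2.** *For $t\ge2$,*

$$u_{t+1}=\omega_t-\lambda p_{t+1}=(1-\theta_t)u_t+\theta_tz_t-\lambda p_{t+1},\qquad z_{t+1}=z_t-\tau_tp_{t+1}. \tag{7}$$

*Proof.* The formulas for $u_{t+1}$ are Step 3 and the definition of $z_t$. Step 1 at index $t+1$, multiplied by $t$, says

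$$(\alpha-1)(z_{t+1}-u_{t+1})=(t-\alpha)(u_{t+1}-u_t)+s(\beta t-\alpha)p_{t+1}.$$

Add $(\alpha-1)(u_{t+1}-u_t)$ to both sides and substitute $u_{t+1}-u_t=\theta_t(z_t-u_t)-\lambda p_{t+1}$ on the right. This gives

$$(\alpha-1)(z_{t+1}-u_t)=(\alpha-1)(z_t-u_t)-\big[(t-1)\lambda-s(\beta t-\alpha)\big]p_{t+1}.$$

Since $\lambda=s(1+\beta)$, the bracket equals $(\alpha-1)\tau_t$. □

## 4 Lyapunov function

Let $\kappa:=s/(\alpha-1)^2$ and $A_t:=\tau_t/\theta_t=\kappa(t-1)(t+\alpha-\beta-1)$. For $y\in\mathbb{R}^d$ and $t\ge3$, define

$$\mathcal{E}_t(y):=A_{t-1}F(u_t)+\frac12\|z_t-y\|^2.$$

**Lemma 3.** *Let Assumption 1, (3) and (4) hold. There are an index $t_0$, a constant $c>0$ and a summable sequence $r_t\ge0$ such that, for all $t\ge t_0$ and all $y\in\operatorname{dom}h$, we have $0<\theta_t<1$, $A_{t-1}>0$ and*

$$\mathcal{E}_{t+1}(y)+c\,t^2\|p_{t+1}\|^2+c(\alpha-3)\,tF(u_t)\le(1+r_t)\,\mathcal{E}_t(y)+\tau_tF(y)+r_t. \tag{8}$$

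*Proof.* Condition (3), multiplied by $s$, says that $\delta:=2\lambda-L\lambda^2-s>0$. Since $\theta_t\tau_t\to s$, we can choose $t_0>\alpha$ such that $A_{t-1}>0$ and $2\lambda-L\lambda^2-\theta_t\tau_t\ge\delta/2$ for $t\ge t_0$. Fix such a $t$, and abbreviate $\theta_t,\tau_t,A_t,p_{t+1},\vartheta_{t+1},\varepsilon_{t+1}$ to $\theta,\tau,A,p,\vartheta,\varepsilon$.

By (5) and (6), every $x$ satisfies

$$F(u_{t+1})\le F(x)+\langle p+\vartheta,u_{t+1}-x\rangle+\frac{L\lambda^2}{2}\|p\|^2+\varepsilon.$$

Take $x=(1-\theta)u_t+\theta y$. Then $F(x)\le(1-\theta)F(u_t)+\theta F(y)$, and $u_{t+1}-x=\theta(z_t-y)-\lambda p$ by (7). Multiply the inequality by $A=\tau/\theta$ and add the identity

$$\frac12\|z_{t+1}-y\|^2=\frac12\|z_t-y\|^2-\tau\langle p,z_t-y\rangle+\frac{A\theta\tau}{2}\|p\|^2.$$

The terms $\tau\langle p,z_t-y\rangle$ cancel, and $\|p\|^2$ has coefficient $-\frac A2(2\lambda-L\lambda^2-\theta\tau)\le-\frac{\delta A}{4}$. Therefore

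$$\mathcal{E}_{t+1}(y)+\frac{\delta A}{4}\|p\|^2\le\mathcal{E}_t(y)+\tau F(y)+(A-\tau-A_{t-1})F(u_t)+\langle\vartheta,\tau(z_t-y)-\lambda Ap\rangle+A\varepsilon. \tag{9}$$

It remains to bound the third and fourth terms on the right. Expanding gives $A-\tau-A_{t-1}=-\kappa\big((\alpha-3)t+\nu\big)$, where $\nu:=(\alpha-2)(\alpha-\beta-1)+2$. As $F(u_t)\le\mathcal{E}_t(y)/A_{t-1}$, we get

$$(A-\tau-A_{t-1})F(u_t)\le-\kappa(\alpha-3)\,tF(u_t)+\frac{\kappa|\nu|}{A_{t-1}}\mathcal{E}_t(y).$$

Next, $\|z_t-y\|\le1+\mathcal{E}_t(y)$ and Young's inequality give

$$\langle\vartheta,\tau(z_t-y)-\lambda Ap\rangle\le\tau\|\vartheta\|\big(1+\mathcal{E}_t(y)\big)+\frac{\delta A}{8}\|p\|^2+\frac{2\lambda^2A}{\delta}\|\vartheta\|^2.$$

Inserting both bounds in (9) yields (8) with $c=\min\{\kappa,\ \inf_{t\ge t_0}\delta A_t/(8t^2)\}>0$ and

$$r_t=\frac{\kappa|\nu|}{A_{t-1}}+\tau_t\|\vartheta_{t+1}\|+\frac{2\lambda^2}{\delta}A_t\|\vartheta_{t+1}\|^2+A_t\varepsilon_{t+1}.$$

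Neither depends on $y$. Finally, $A_t\sim\kappa t^2$, $\tau_t=\mathcal{O}(t)$, and (4) implies $\sum t^2\|\vartheta_t\|^2<+\infty$. Thus $r_t$ is summable. □

**Theorem 4.** *Let Assumption 1, (3) and (4) hold, and let $\{(u_t,\omega_t,\sigma_t)\}$ be generated by Algorithm 1 with $\alpha\ge3$. For $t\ge3$ put $D_t:=\operatorname{dist}(0,\partial_{\varepsilon_t}f(u_t))$, which is $\operatorname{dist}(0,\partial f(u_t))$ for the exact algorithm. Then:*

*(i) $\mathcal{E}_t(y)$ converges for every $y\in S$, and $f(u_t)-\min f=\mathcal{O}(1/t^2)$.*

*(ii) $\sum(\alpha-3)\,t\,(f(u_t)-\min f)<+\infty$.*

*(iii) $\sum t^2\|\sigma_{t+1}+\nabla g(\omega_t)\|^2<+\infty$ and $\sum t^2\|\sigma_{t+1}+\nabla g(u_{t+1})\|^2<+\infty$.*

*(iv) $\sum t^2D_t^2<+\infty$ and $\min_{t/2\le i\le t}D_i^2=o(1/t^3)$.*

*Proof.* Take $y\in S$ in (8), so that $F(y)=0$. Lemma 1 gives the convergence of $\mathcal{E}_t(y)$, assertion (ii), and the first part of (iii). The rate in (i) follows from $F(u_t)\le\mathcal{E}_t(y)/A_{t-1}$.

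Since $\|u_{t+1}-\omega_t\|=\lambda\|p_{t+1}\|$, we have $\|\sigma_{t+1}+\nabla g(u_{t+1})\|\le(1+L\lambda)\|p_{t+1}\|$. This completes (iii).

By (6) and the convexity of $g$, the vector $\sigma_t+\nabla g(u_t)+\vartheta_t$ lies in $\partial_{\varepsilon_t}f(u_t)$. Hence $\sum t^2D_t^2<+\infty$ by (iii) and (4), and

$$\frac{t^3}{8}\min_{t/2\le i\le t}D_i^2\le\sum_{i\ge t/2}i^2D_i^2\longrightarrow0.\qquad\square$$

## 5 Convergence of the iterates

We now use (8) a second time, with the next iterate as the reference point.

**Theorem 5.** *Under the hypotheses of Theorem 4, suppose that $\alpha>3$. Then:*

*(i) $f(u_t)-\min f=o(1/t^2)$.*

*(ii) $\|u_{t+1}-u_t\|=o(1/t)$ and $\sum t\|u_{t+1}-u_t\|^2<+\infty$.*

*(iii) $u_t$ converges to a point of $S$.*

*Proof.* (i). For $t\ge t_0$, let

$$V_t:=\mathcal{E}_t(u_t)=A_{t-1}F(u_t)+\frac12\|z_t-u_t\|^2.$$

By (7), $z_t-u_{t+1}=(1-\theta_t)(z_t-u_t)+\theta_t(\lambda p_{t+1}/\theta_t)$. The convexity of $\|\cdot\|^2$ gives

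$$\mathcal{E}_t(u_{t+1})\le(1-\theta_t)V_t+\rho_t,\qquad \rho_t:=\theta_tA_{t-1}F(u_t)+\frac{\lambda^2}{2\theta_t}\|p_{t+1}\|^2.$$

So (8) with $y=u_{t+1}$ implies

$$V_{t+1}+\theta_tV_t\le(1+r_t)V_t+\big[(1+r_t)\rho_t+\tau_tF(u_{t+1})+r_t\big].$$

The weights $\theta_tA_{t-1}$, $1/\theta_t$ and $\tau_t$ are $\mathcal{O}(t)$. Since $\alpha>3$, the bracket is summable by Theorem 4(ii) and (iii). By Lemma 1, $V_t$ converges and $\sum\theta_tV_t<+\infty$. As $\sum\theta_t=+\infty$, the limit is $0$. Thus

$$t^2F(u_t)\to0\qquad\text{and}\qquad z_t-u_t\to0. \tag{10}$$

(ii). By (7),

$$\|u_{t+1}-u_t\|^2\le4\theta_t^2V_t+2\lambda^2\|p_{t+1}\|^2.$$

We know that $V_t\to0$, $\sum\theta_tV_t<+\infty$ and $\sum t^2\|p_{t+1}\|^2<+\infty$. So the right side tends to $0$ when multiplied by $t^2$, and is summable when multiplied by $t$.

(iii). By Theorem 4(i), $\{z_t\}$ is bounded, so it has a cluster point $\bar u$. By (10) and lower semicontinuity, $\bar u\in S$. Hence $\mathcal{E}_t(\bar u)$ converges. By (10) it tends to $0$ along a subsequence, so its limit is $0$. Therefore $z_t\to\bar u$, and $u_t\to\bar u$. □

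**Remark 1.** Theorems 4 and 5 contain Theorems 8, 10 and 11 of [5] when the errors vanish, and Theorem 13 of [5] in general. The statements there shift the index by fixed constants. Such shifts do not affect the series, and for large $t$ our minimum over $t/2\le i\le t$ bounds the shifted minima from above. In [5, Theorem 13(ii)], the expression under the minimum is printed with the index $t$; we read it with the running index $i$, as in the exact case.

**Remark 2.** Two difficulties in the proofs of [5] do not arise here. First, the threshold in [5, (45)] divides by $\alpha-3$. For $\alpha=3$, the coefficient of the objective gap in [5, (44)] is $s(\beta-4)$, which is positive if $\beta>4$. In (8), the factor $1+r_t$ absorbs this term. Second, [5, (99)] bounds $\sum t\|p_t\|$ by $\sum t^2\|p_t\|^2$, although the termwise comparison fails when $0<t\|p_t\|<1$. We never need the former series.

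**Remark 3.** So far, finite dimension has been used only in Theorem 5(iii). In a Hilbert space, Theorem 4(i) and (10) show that $\|u_t-y\|$ converges for each $y\in S$ and that all weak cluster points of $\{u_t\}$ lie in $S$. By Opial's lemma [6, Lemma 2.47], these two properties imply weak convergence to a point of $S$.

### 5.1 The critical case

The next result goes beyond [5] and is not needed above. Its proof is the energy-difference argument of Jang and Ryu [11] and Boţ et al. [8], which Salzo [16] applied to inexact FISTA.

**Theorem 6.** *Under the hypotheses of Theorem 4, suppose that $\alpha=3$. Then $\|u_{t+1}-u_t\|=\mathcal{O}(1/t)$, and $u_t$ converges to a point of $S$.*

*Proof.* Put $\hat z_t:=z_t-\lambda p_{t+1}/\theta_t$. By Theorem 4(i) and (iii), $\{z_t\}$ is bounded and $\hat z_t-z_t\to0$. By (7),

$$u_{t+1}=(1-\theta_t)u_t+\theta_t\hat z_t. \tag{11}$$

Hence $\|u_{t+1}\|\le\max\{\|u_t\|,\|\hat z_t\|\}$ for $t\ge t_0$. So $\{u_t\}$ is bounded, and $\|u_{t+1}-u_t\|=\theta_t\|\hat z_t-u_t\|=\mathcal{O}(1/t)$.

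Let $y,y'$ be cluster points of $\{u_t\}$. Both lie in $S$, by Theorem 4(i) and lower semicontinuity. Therefore

$$\mathcal{E}_t(y)-\mathcal{E}_t(y')=\langle z_t,y'-y\rangle+\tfrac12\big(\|y\|^2-\|y'\|^2\big)$$

converges, and $\langle\hat z_t,y'-y\rangle$ has a limit $\ell$.

Put $x_t:=\langle u_t,y'-y\rangle-\ell$. For each $\eta>0$, (11) gives $|x_{t+1}|-\eta\le(1-\theta_t)(|x_t|-\eta)$ for all large $t$. Since $\prod_{t\ge t_0}(1-\theta_t)=0$, we get $\limsup|x_t|\le\eta$. Thus $x_t\to0$. Passing to the two subsequences gives $\langle y,y'-y\rangle=\ell=\langle y',y'-y\rangle$, so $y=y'$. □

## 6 Conclusion

In the form (7), the subgradient correction only changes the step of the auxiliary sequence $z_t$. Under the strict step-size condition (3) and the error condition (4), the classical energy then satisfies inequality (8) for every reference point in $\operatorname{dom}h$. Two choices of that point give all the convergence theorems of [5], exact and inexact. Combined with the argument of [8, 11], the same inequality gives convergence of the iterates for $\alpha=3$.
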